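# Posterior Tracking Explores at the Lai–Robbins Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior tracking (Ariu and Komiyama, 2026) identifies the best of $K$ Bernoulli arms by sampling from the oracle allocation of a posterior draw. It is known to explore enough without forced pulls. We ask how much it explores when the two best arms are tied or nearly tied, so that the oracle gives the other arms almost no weight. At a tie with common mean $p$, we prove that each inferior arm $i$ is pulled $(1+o(1))\log t/\mathrm{kl}(\mu_i,p)$ times almost surely. This is the Lai–Robbins rate of regret minimization, although regret plays no part in the algorithm. No $\delta$-correct algorithm with finite expected stopping time can explore less. Both statements extend to a small gap $\Delta$ at fixed confidence, with $\Delta^{-2}$ in place of $t$. The rate comes from two mechanisms that balance exactly at the Bayes posterior. As a result, the pull counts have skew-normal fluctuations, and the Bayes posterior is critical: with the likelihood raised to the power $1/v$, the algorithm is asymptotically optimal on every instance if and only if $v\ge1$. We also find the exact tail exponent of the stopping time when two arms share second place.

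## 1 Introduction

In fixed-confidence best-arm identification (BAI), a learner samples arms until it can name the best one with error probability at most $\delta$. Garivier and Kaufmann (2016) found the sampling proportions that are optimal as $\delta\to0$. Their Track-and-Stop algorithm follows an estimate of these proportions and guards against bad estimates by pulling every arm at least about $\sqrt t$ times. Ariu and Komiyama (2026) showed that this safeguard can be dropped if the estimate is a posterior draw.

On a fixed instance with a unique best arm, every arm is eventually sampled at a linear rate, which hides how much exploration the posterior supplies. That amount becomes visible when two arms compete closely for first place. The oracle weights of all other arms then vanish, and in a long experiment their pulls are almost purely exploratory. This leads to our question:

*How much does posterior tracking explore when the leaders are tied, and could any algorithm explore less?*

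### 1.1 Contributions

We answer both parts. Suppose that two arms share the largest mean $p$.

First, posterior tracking pulls each inferior arm asymptotically $\log t/\mathrm{kl}(\mu_i,p)$ times. The fluctuations have order $\sqrt{\log t}$, and their limit is the sum of a Gaussian and an independent half-Gaussian variable (Theorem 1).

Second, this rate is the smallest possible for an algorithm that is $\delta$-correct and has finite expected stopping time whenever the best arm is unique (Theorem 2). If the top two arms differ by a small $\Delta$, then $\log(\Delta^{-2})/\mathrm{kl}(\mu_i,p)$ pulls of arm $i$ are necessary before stopping, and posterior tracking uses that many (Theorem 3). The classical lower bound does not detect this cost, because its requirement for arm $i$ stays bounded as $\Delta\to0$.

Third, the posterior has no variance to spare. At temperature $v$ the exploration rate is multiplied by $\max\{v,(1+v)/2\}$. Every $v\ge1$ is asymptotically optimal, whereas every $v<1$ has infinite expected stopping time on some instance. For $v\ge1$ we give a polynomial tail bound for the stopping time on every instance, with an exponent that is exact when two arms share second place (Theorem 4 and Corollary 1).

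The two terms in the maximum have different sources. The drawn gap between the tied arms is of order $t^{-1/2}$, so the oracle gives arm $i$ a weight of order $1/t$. Sampling noise contributes $1/2$ to the resulting rate and posterior noise contributes $v/2$. Separately, optimistic draws of arm $i$ keep the evidence against it from falling much below $v\log t$. The evidence therefore behaves like a random walk in logarithmic time, reflected at a moving barrier. The walk and the barrier have the same speed exactly when $v=1$.

### 1.2 Related work

Posterior tracking was studied for classification bandits by Tabata et al. (2023) and for BAI by Ariu and Komiyama (2026). For a unique best arm, the latter prove a logarithmic lower bound on the pull counts and integrability of a stabilization time. Our tail upper bound uses their idea of combining anti-concentration of the draws with a lower bound on the oracle weights. It avoids their long-gap decomposition and reaches the sharp exponent.

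Track-and-Stop and the exploration-biased rule of Barrier et al. (2022) pull every arm $\Omega(\sqrt t)$ times. In the regime of Theorem 3, such a rate means at least $\Delta^{-1+o(1)}$ pulls of each inferior arm. Yang et al. (2024) minimize the regret of BAI on a fixed instance as $\delta\to0$, which is a different limit from ours. Balagopalan et al. (2025) study stopping-time tails and show that some standard algorithms may never stop, with tied suboptimal arms as an illustration. Li and Wan (2026) show that pure tracking can lose exponential error decay in the fixed-budget setting. We know of no earlier exact exploration rate at ties for an asymptotically optimal BAI rule.

In regret minimization the rate $\log t/\mathrm{kl}$ is due to Lai and Robbins (1985). Fan and Glynn (2022) prove strong laws and Gaussian limits for the pull counts of Thompson sampling and UCB. Han (2026) treats Thompson sampling with tied optimal arms, and arXiv:2612.47415 treats Beta–Bernoulli Thompson sampling. In those algorithms, exploration comes from optimism alone. Our changes of measure follow Lai and Robbins (1985) and Fan and Glynn (2021). The ratio of logarithms in Theorem 4 already appears in the latter paper as a regret-tail exponent.

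Sections 2 and 3 give the setting and the algorithm, and Section 4 states the results. Section 5 derives the exploration law, and Section 6 derives minimality and the critical temperature. The appendices contain the remaining proofs.

## 2 Setting

There are $K\ge3$ Bernoulli arms with means $\mu\in(0,1)^K$. In round $t$ the learner pulls $I_t$ and observes $X_t$. The history generates $\mathcal F_t$. Arm $i$ has pull count $N_i(t)$, reward sum $S_i(t)$ and empirical mean $\hat\mu_i(t)$. We generate each arm's rewards in advance and write $\hat\mu_{i,n}$ for the mean of the first $n$. Let $d=\mathrm{kl}$ be the Bernoulli divergence and $d_-(x,q)=d(x,q)\mathbf 1\{x\le q\}$.

An algorithm with stopping time $\tau$ and recommendation $\hat a$ is *$\delta$-correct* if $\mathbb P_\mu(\tau<\infty,\ \hat a\text{ is not the best arm})\le\delta$ for every $\mu$ with a unique best arm. It has *finite mean* if $\mathbb E_\mu\tau<\infty$ for every such $\mu$. Sampling is continued after $\tau$, so that $N_i(t)$ is defined for all $t$.

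An instance is *tied* if $\mu_1=\mu_2=p>\max_{i\ge3}\mu_i$. Its arms $i\ge3$ are *inferior*, and for them we set

$$k_i=d(\mu_i,p),\qquad \kappa_i=\log\frac{\mu_i(1-p)}{p(1-\mu_i)},\qquad \sigma_i^2=\frac{\kappa_i^2\,\mu_i(1-\mu_i)}{k_i}.$$

### 2.1 Tempered posterior and oracle quantities

Fix prior parameters $\alpha_i,\beta_i\ge1$ and a temperature $v>0$. Define

$$\Pi_t=\bigotimes_{i=1}^K\mathrm{Beta}\Big(\alpha_i+\frac{S_i(t)}v,\ \beta_i+\frac{N_i(t)-S_i(t)}v\Big),\qquad \rho=\max\Big\{v,\frac{1+v}2\Big\}.$$

The Bayes posterior is $v=1$, for which $\rho=1$.

For a mean vector $x$ with largest coordinate $x_a$ and a probability vector $w$, let

$$G_j(x,w)=\min_m\{w_a d(x_a,m)+w_jd(x_j,m)\},\qquad C^\star(x)=\max_w\min_{j\ne a}G_j(x,w).$$

The minimizing $m$ is the weighted average of $x_a$ and $x_j$. The characteristic time is $T^\star=1/C^\star$.

Suppose $x\in(0,1)^K$ has a unique best arm. Then the maximizer $w^\star(x)$ is unique, has positive coordinates and is continuous at $x$. Moreover, $G_j(x,w^\star(x))=C^\star(x)$ for every $j\ne a$ (Garivier and Kaufmann, 2016, Lemma 4, Theorem 5 and Proposition 6).

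Constants $c,C>0$ may depend on $\mu$, $v$ and the prior, and may change between lines. In almost sure statements the constants in $O(\cdot)$ may be random. Sums over $s<t$ start at $s=K$.

## 3 Algorithm

We study the algorithm of Ariu and Komiyama (2026), with the temperature as the only addition.

**Sampling.** Each arm is pulled once. For $t\ge K$, the learner draws $\theta\sim\Pi_t$ and chooses $I_{t+1}$ from the distribution $w^\star(\theta)$. Thus

$$\pi_i(t):=\mathbb P(I_{t+1}=i\mid\mathcal F_t)=\int w_i^\star\,d\Pi_t .$$

**Stopping.** Let $J_t$ be an empirical leader and let $\Gamma(t)=t\min_{j\ne J_t}G_j(\hat\mu(t),N(t)/t)$. The learner recommends $J_t$ at the first time $t=\tau_\delta>K$ at which

$$\Gamma(t)\ge\beta(t,\delta):=6\log(\log(t+1)+1)+2C_{\exp}\Big(\tfrac12\log\tfrac{K-1}\delta\Big).$$

Here $C_{\exp}(x)=x+o(x)$ is the calibration function of Kaufmann and Koolen (2021, Theorem 7). This stopping rule is $\delta$-correct under any sampling rule (see the proof of Proposition 2 in Ariu and Komiyama, 2026).

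The algorithm is *asymptotically optimal* at $\mu$ if $\mathbb E_\mu\tau_\delta/\log(1/\delta)\to T^\star(\mu)$ as $\delta\to0$. No $\delta$-correct algorithm has a smaller lower limit (Garivier and Kaufmann, 2016, Theorem 1).

## 4 Main Results

### 4.1 Exact and minimal exploration

**Theorem 1 (Exploration law).** *Let $\mu$ be tied, $i\ge3$ and $v>0$. Almost surely, $N_1(t)/t$ and $N_2(t)/t$ tend to $1/2$, and*

$$\frac{N_i(t)}{\log t}\longrightarrow\frac{\rho}{k_i}.$$

*With $Z,Z'$ independent standard Gaussians,*

$$\frac{k_iN_i(t)-\rho\log t}{\sqrt{\log t}}\ \Longrightarrow\ 
\begin{cases}
\sqrt{1+\rho(k_i+2\sigma_i^2)}\;Z,&v<1,\\[2pt]
\sigma_iZ+\sqrt{1+k_i+\sigma_i^2}\;|Z'|,&v=1,\\[2pt]
\sqrt v\,\sigma_iZ,&v>1.
\end{cases}$$

**Theorem 2 (Lower bound).** *Let $\mu$ be tied, $i\ge3$ and $\delta<1/2$. Every $\delta$-correct algorithm has $\mathbb P_\mu(\tau=\infty)\ge1-2\delta$. If it also has finite mean, then*

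$$\liminf_{t\to\infty}\frac{N_i(t)}{\log t}\ge\frac1{k_i}\qquad\text{almost surely on }\{\tau=\infty\}.$$

The next result transfers both theorems to instances with a unique best arm.

**Theorem 3 (Small gaps).** *Let $\mu$ be tied, $i\ge3$, $\delta<1/2$ and $\varepsilon>0$. Let $\mathbb P_\Delta$ denote the law under $(p+\Delta,p,\mu_3,\dots,\mu_K)$, and put $L=\log(\Delta^{-2})$. The following hold as $\Delta\downarrow0$.*

*(a) Every $\delta$-correct algorithm with finite mean satisfies*

$$\mathbb P_\Delta\big(k_iN_i(\tau)\le(1-\varepsilon)L\big)\le2\delta+o(1).$$

*(b) Posterior tracking with $v=1$ satisfies $\mathbb P_\Delta(k_iN_i(\tau_\delta)\ge(1+\varepsilon)L)\to0$. Moreover, the law of $(k_iN_i(\tau_\delta)-L)/\sqrt L$ is within Kolmogorov distance $2\delta+o(1)$ of the skew-normal limit in Theorem 1.*

### 4.2 Stopping-time tails and the critical temperature

For an instance whose two largest means are $\mu_{(1)}>\mu_{(2)}$, put

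$$R(\mu)=\frac{\log(1-\mu_{(1)})}{\log(1-\mu_{(2)})}>1.$$

For $\alpha\in(0,1)$, let $t_\alpha$ be the stabilization time of Ariu and Komiyama. It is the first $t>K$ such that, for all $s\ge t$, $J_s$ is the best arm and $\Gamma(s)\ge(1-\alpha)s/T^\star(\mu)$.

**Theorem 4 (Tail exponent).** *Let $\mu$ have a unique best arm, and fix $v>0$, $\alpha\in(0,1)$ and $\delta<1/2$. As $t\to\infty$:*

*(a) Both $\mathbb P_\mu(t_\alpha>t)$ and $\mathbb P_\mu(\tau_\delta>t)$ are at most $t^{-vR(\mu)+o(1)}$.*

*(b) If exactly two arms have mean $\mu_{(2)}$, then $\mathbb P_\mu(\tau_\delta>t)\ge t^{-\rho R(\mu)+o(1)}$.*

*For $v\ge1$ the two exponents coincide.*

**Corollary 1 (The Bayes posterior is critical).** *If $v\ge1$, the algorithm is asymptotically optimal on every instance with a unique best arm. If $v<1$, there is such an instance on which $\mathbb E_\mu\tau_\delta=\infty$ for every $\delta<1/2$.*

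For example, $\mu=(0.6,0.5,0.5)$ has $R=1.3219\ldots$, so the stopping time of the original algorithm has infinite variance. Counting every observation twice ($v=1/2$) gives $\rho R<1$, and the mean becomes infinite as well.

### 4.3 A reflection formula

Theorem 1 rests on a pathwise description of the evidence against an inferior arm. Let $\mu$ be tied and $i\ge3$, and define

$$d_i(t)=d(\hat\mu_i(t),p),\qquad Y_i(t)=N_i(t)\,d_i(t).$$

Let $W(t)=(p(1-p))^{-1/2}\sum_{s=1}^t(\mathbf 1\{I_s=1\}-\mathbf 1\{I_s=2\})(X_s-p)$, and write $\zeta_s=W(s+1)-W(s)$. There are three sources of noise:

$$H(t)=\sum_{s<t}\frac{W(s)\zeta_s}{s+1},\qquad M(t)=\sum_{s<t}d_i(s)\big(\mathbf 1\{I_{s+1}=i\}-\pi_i(s)\big),$$

$$D(t)=Y_i(t)-\sum_{n=1}^{N_i(t)-1}d(\hat\mu_{i,n},p).$$

They come from the leaders' rewards, the random choice of arm, and the rewards of arm $i$, respectively. Set

$$U(t)=\frac{1-v}2\log t+H(t)+M(t)+D(t).$$

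**Proposition 1 (Reflection).** *Almost surely,*

$$Y_i(t)-v\log t=U(t)-\min_{K\le s\le t}U(s)+O\big((\log t)^{1/3}\big).$$

## 5 Exploration at a Tie

Throughout this section $\mu$ is tied and $\ell=\log s$. We often use Lévy's extension of the Borel–Cantelli lemma. For an adapted sequence of events, it says that almost surely the number that occur and the sum of their conditional probabilities are either both bounded or asymptotically equivalent.

### 5.1 Selection probabilities

Put $\eta=\frac14\min_{j\ge3}\min\{\mu_j,p-\mu_j\}$. Call a time $s$ *regular* if:

- **(R1)** $N_j(s)\ge s^{9/10}$ and $|\hat\mu_j(s)-p|\le s^{-2/5}$ for $j=1,2$;
- **(R2)** $|\hat\mu_j(s)-\mu_j|\le\eta$ for $j\ge3$;
- **(R3)** $Y_j(s)\ge v\ell-\ell^{1/3}$ for $j\ge3$.

Under (R2) we have $c\le d_j(s)\le C$, so $Y_j(s)$ and $N_j(s)$ are comparable. Call arm $j\ge3$ *clear* at time $s$ if $Y_j(s)\ge v\ell+\ell^{1/3}$. Define

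$$\Psi(x)=\frac{(x_1-x_2)^2}{8p(1-p)},\qquad \xi(s)=\int\Psi\,d\Pi_s,\qquad \bar\pi(s)=\sum_{j\ge3}\pi_j(s).$$

**Lemma 1 (One-step estimates).** *There is a deterministic $s_0$ such that, at every regular $s\ge s_0$ and for every $i\ge3$:*

*(a) $|\pi_1(s)-\frac12|+|\pi_2(s)-\frac12|\le s^{-c}$.*

*(b) $d_i(s)\pi_i(s)\ge(1-C/\ell)\,\xi(s)-C/(s\ell^2)$.*

*(c) If $i$ is clear, then $d_i(s)\pi_i(s)\le(1+C/\ell)\,\xi(s)+C\ell^{-2/3}\bar\pi(s)+C/(s\ell^2)$.*

This is a deterministic statement about the counts and empirical means at time $s$.

**Lemma 2 (Eventual regularity).** *Almost surely, all large $s$ are regular, and $N_j(s)=s/2+O(s^{1-c})$ for $j=1,2$.*

Both lemmas are proved in Appendix B.

### 5.2 The exploration supplied by the oracle

**Lemma 3.** *Almost surely, $\langle H\rangle_t\sim\log t$, $H(t)=o(\log t)$, and*

$$\sum_{s<t}\xi(s)=\frac{1+v}2\log t+H(t)+O(\log\log t).$$

*Proof.* The law of the iterated logarithm gives $S_j(s)-pN_j(s)=O(\sqrt{s\log\log s})$ for $j=1,2$. With Lemma 2, this yields

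$$\hat\mu_1(s)-\hat\mu_2(s)=2\sqrt{p(1-p)}\,W(s)/s+O(s^{-1/2-c}).$$

The posterior moments in Lemma 5(c) then give

$$\xi(s)=\frac{W(s)^2}{2s^2}+\frac v{2s}+O(s^{-1-c}).\tag{1}$$

Next we sum the identity

$$\frac{W(s+1)^2}{s+1}-\frac{W(s)^2}s=\frac{2W(s)\zeta_s+\zeta_s^2}{s+1}-\frac{W(s)^2}{s(s+1)}.$$

By Lemma 1(a), $\mathbb E[\zeta_s^2\mid\mathcal F_s]=\pi_1(s)+\pi_2(s)=1-O(s^{-c})$. The partial sums of $(\zeta_s^2-\mathbb E[\zeta_s^2\mid\mathcal F_s])/(s+1)$ form an $L^2$-bounded martingale and so converge. Therefore

$$\sum_{s<t}\frac{W(s)^2}{s^2}=\log t+2H(t)+O(\log\log t).\tag{2}$$

The left side equals $\langle H\rangle_t+O(1)$. The martingale strong law gives $H(t)=o(\langle H\rangle_t)+O(1)$, so (2) forces $\langle H\rangle_t\sim\log t$. Substituting (2) into the sum of (1) completes the proof. □

### 5.3 Proof of Proposition 1

Write $Q(t)=Y_i(t)-v\log t$. By the definitions of $D$ and $M$, we have the exact identity $Y_i(t)=D(t)+M(t)+\sum_{s<t}d_i(s)\pi_i(s)$. Hence, by Lemma 3,

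$$Q(t)=U(t)+\sum_{s<t}\big(d_i(s)\pi_i(s)-\xi(s)\big)+O(\log\log t).\tag{3}$$

**Step 1: the errors in Lemma 1 have a small sum.** An arm $j\ge3$ that is not clear at time $s$ has $N_j(s)=O(\log s)$. It is therefore pulled at only $O(\log t)$ such times before $t$. By Lévy's lemma, these times contribute $O(\log t)$ to $\sum_{s<t}\pi_j(s)$. At all other large times Lemma 1(c) applies. Summing over $j$ and using Lemma 3 gives

$$\sum_{s<t}\bar\pi(s)\le O(\log t)+\tfrac12\sum_{s<t}\bar\pi(s),\qquad\text{so}\qquad\sum_{s<t}\bar\pi(s)=O(\log t).\tag{4}$$

Splitting time into the ranges $2^m\le\log s<2^{m+1}$, we deduce

$$\sum_{s<t}\Big(\frac{\xi(s)}\ell+\frac{\bar\pi(s)}{\ell^{2/3}}+\frac1{s\ell^2}\Big)=O\big((\log t)^{1/3}\big).\tag{5}$$

The finitely many times at which Lemma 1 does not apply contribute $O(1)$ to (3).

**Step 2: lower bound.** By (3), (5) and Lemma 1(b), uniformly in $K\le r\le t$,

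$$Q(t)\ge Q(r)+U(t)-U(r)-O\big((\log t)^{1/3}\big).$$

Condition (R3) gives $Q(r)\ge-O((\log t)^{1/3})$. Now choose $r$ to minimize $U$.

**Step 3: upper bound.** Let $r$ be the smallest integer in $[K,t]$ such that $i$ is clear at all $s\in[r,t-1]$. By (3), (5) and Lemma 1(c),

$$Q(t)\le Q(r)+U(t)-U(r)+O\big((\log t)^{1/3}\big).$$

If $r=K$, then $Q(r)=O(1)$. Otherwise $i$ is not clear at time $r-1$, and by Lemma 6 one more pull changes $Y_i$ by $O(\log\log t)$. In both cases $Q(r)\le O((\log t)^{1/3})$. Finally, $U(r)\ge\min_{s\le t}U(s)$. □

### 5.4 Proof of Theorem 1

**Step 1: the strong law.** The claim about arms 1 and 2 is in Lemma 2. Let $V_n=\kappa_in(\hat\mu_{i,n}-\mu_i)$. With $n=N_i(t)$, Lemma 6 gives

$$k_iN_i(t)=Y_i(t)-V_n+O(\log n),\qquad D(t)=V_n-\sum_{m<n}\frac{V_m}m+O(\log^2n).\tag{6}$$

By (4), both $N_i(t)$ and $\langle M\rangle_t$ are $O(\log t)$. So $H$, $M$ and $D$ are all $o(\log t)$ almost surely. Proposition 1 now gives $Y_i(t)/\log t\to v+\frac12(1-v)_+=\rho$. Since $Y_i(t)\sim k_iN_i(t)$, the strong law follows.

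**Step 2: a functional limit.** The martingales $H(t)$, $M(t)$ and $V_{N_i(t)}$ have bounded increments. They are also pairwise orthogonal. Indeed, the first and third never move in the same round, and their increments are centered given $(\mathcal F_s,I_{s+1})$, which determines the increment of $M$.

Since $d_i(s)\to k_i$, $\pi_i(s)\to0$ and $\sum_{s<t}\pi_i(s)\sim N_i(t)$, the three predictable variations are almost surely equivalent to

$$\log t,\qquad\rho k_i\log t,\qquad\rho\sigma_i^2\log t.$$

Put $t_u=\max\{K,\lfloor t^u\rfloor\}$ for $u\in[0,1]$. The martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) gives

$$\frac{\big(H(t_u),\,M(t_u),\,V_{N_i(t_u)}\big)}{\sqrt{\log t}}\Longrightarrow\big(B_1(u),\ \sqrt{\rho k_i}\,B_2(u),\ \sqrt\rho\,\sigma_iB_3(u)\big),$$

where $B_1,B_2,B_3$ are independent standard Brownian motions.

Let $n_t=\rho\log t/k_i$. By Step 1, $N_i(t_u)=un_t+o(n_t)$ uniformly in $u$. Tightness in Donsker's theorem therefore lets us replace $V_{N_i(t_u)}$ by $V_{\lfloor un_t\rfloor}$. In the sum in (6), the terms with $m\le\epsilon n_t$ have total expected absolute value at most $C\sqrt{\epsilon n_t}$. The remaining terms form a Riemann sum for a continuous functional of the path. Letting $\epsilon\downarrow0$, we obtain, jointly with the limit above,

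$$\frac{D(t_u)}{\sqrt{\log t}}\Longrightarrow\sqrt\rho\,\sigma_i\tilde B(u),\qquad\tilde B(u)=B_3(u)-\int_0^u\frac{B_3(r)}r\,dr.$$

The process $\tilde B$ is a standard Brownian motion on $[0,1]$ that is independent of $B_3(1)$ (Jeulin and Yor, 1990). To check this, note that $\mathrm{Cov}(\tilde B(u),B_3(r))$ is $0$ for $r\ge u$ and $-r\log(u/r)$ for $r<u$. Hence $\mathrm{Cov}(\tilde B(u),\tilde B(u'))=u$ for $u\le u'$. It follows that

$$\frac{U(t_u)-\frac{1-v}2\,u\log t}{\sqrt{\log t}}\Longrightarrow\bar U(u),$$

where $\bar U$ is a Brownian motion with variance $1+\rho(k_i+\sigma_i^2)$ per unit time, independent of $B_3(1)$.

**Step 3: the three regimes.** We apply Proposition 1. If $v=1$, then

$$\frac{Y_i(t)-\log t}{\sqrt{\log t}}\Longrightarrow\bar U(1)-\min_{[0,1]}\bar U\ \overset{d}=\ \sqrt{1+k_i+\sigma_i^2}\,|Z'|.\tag{7}$$

If $v<1$, then $U(t)\to\infty$ almost surely, so its running minimum is bounded. The limit of $(Y_i(t)-\rho\log t)/\sqrt{\log t}$ is then $\bar U(1)$.

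If $v>1$, the rescaled drift of $U$ tends to $-\infty$, while its fluctuations converge to a continuous process. Thus $U(t)-\min_{s\le t}U(s)=o_{\mathbb P}(\sqrt{\log t})$, and the limit is $0$.

In each case, (6) shows that passing from $Y_i$ to $k_iN_i$ subtracts the independent variable $\sqrt\rho\,\sigma_iB_3(1)$. This gives the three stated laws. □

## 6 From Exploration to Minimality and Criticality

Let $\mu$ be tied, and let $\lambda$ agree with $\mu$ except that one inferior arm $i$ has mean $\lambda_i\in(p,1)$. Let $\mathcal L_t$ be the log-likelihood ratio of $\mu$ to $\lambda$ after $t$ rounds. Under $\mathbb P_\mu$, it is a random walk with drift $d(\mu_i,\lambda_i)$, evaluated at $N_i(t)$. For any algorithm and any $z$,

$$\mathbb P_\lambda(\tau>t)\ge e^{-z}\,\mathbb P_\mu(\tau>t,\ \mathcal L_t\le z).\tag{8}$$

### 6.1 Proof of Theorem 2

The law of the first $t$ rounds is continuous in the instance. Raising arm $j\in\{1,2\}$ slightly and passing to the limit shows that $\mathbb P_\mu(\tau\le t,\hat a\ne j)\le\delta$. Every recommendation differs from 1 or from 2, so $\mathbb P_\mu(\tau<\infty)\le2\delta$.

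The instance $\lambda$ has a unique best arm. By (8) and Markov's inequality,

$$\mathbb P_\mu\big(\tau>t,\ \mathcal L_t\le(1-\varepsilon)\log t\big)\le t^{-\varepsilon}\,\mathbb E_\lambda\tau .$$

This is summable along $t=2^m$. So, almost surely on $\{\tau=\infty\}$, we have $\mathcal L_t>(1-\varepsilon)\log t$ for all large dyadic $t$. The strong law and monotonicity of $N_i$ give $\liminf d(\mu_i,\lambda_i)N_i(t)/\log t\ge1-\varepsilon$. Let $\varepsilon\downarrow0$ and $\lambda_i\downarrow p$ along sequences. □

Theorem 3 is deduced from Theorems 1 and 2 in Appendix C.

### 6.2 Proof of Theorem 4(b)

Call the given instance $\lambda$. Label its two second-best arms 1 and 2, with mean $p$, and let $i$ be its best arm. Lowering $\lambda_i$ to any $x\in(0,p)$ produces a tied instance $\mu$. By Theorem 1,

$$\frac{\mathcal L_t}{\log t}\to\gamma_x:=\rho\,\frac{d(x,\lambda_i)}{d(x,p)}\qquad\mathbb P_\mu\text{-almost surely}.$$

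The first part of Theorem 2 and (8) give $\mathbb P_\lambda(\tau_\delta>t)\ge(1-2\delta-o(1))\,t^{-\gamma_x-\varepsilon}$ for every $\varepsilon>0$. As $x\downarrow0$, we have $\gamma_x\to\rho R(\lambda)$. □

### 6.3 Proof of Corollary 1

Let $u_\delta$ be the smallest positive integer such that $(1-\alpha)s/T^\star(\mu)\ge\beta(s,\delta)$ for all $s\ge u_\delta$. Then

$$\tau_\delta\le\max\{t_\alpha,u_\delta\},\qquad u_\delta\sim\frac{T^\star(\mu)}{1-\alpha}\log\frac1\delta\quad(\delta\to0).\tag{9}$$

If $v\ge1$, then $vR(\mu)>1$, so Theorem 4(a), proved in Appendix D, gives $\mathbb E_\mu t_\alpha<\infty$. Take expectations in (9), let $\delta\to0$, and then let $\alpha\to0$.

If $v<1$, then $\rho<1$. Choose an instance with exactly two second-best arms and a gap so small that $\rho R(\mu)<1$. By Theorem 4(b), the tail of $\tau_\delta$ is not summable. □

## 7 Limitations

Theorem 1 concerns a tie between exactly two arms. Its proof uses the fact that they are sampled equally often, and we do not determine the rate for larger ties. The results on pull counts hold almost surely or in distribution, and we make no claim about their expectations. For $v<1$, Theorem 4 leaves a gap between the exponents $vR$ and $(1+v)R/2$. All results assume Bernoulli rewards and exact oracle weights. The limits are on a logarithmic time scale, and we have not assessed their accuracy at practical horizons.

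## 8 Conclusion

When two arms compete closely for first place, posterior tracking pulls the other arms as rarely as a finite expected stopping time permits, to first order. Half of this exploration comes from sampling noise in the leaders and half from posterior noise. Optimistic draws add a correction of order $\sqrt{\log t}$, which makes the limit law skew-normal. The same economy makes the stopping time heavy-tailed when two arms share second place, and makes every colder posterior fail on some instance. The natural next problem is the exploration rate with three or more tied leaders.

## A Technical preliminaries

Pinsker's inequality gives

$$G_j(x,w)\ge\frac{2w_aw_j}{w_a+w_j}(x_a-x_j)^2.\tag{10}$$

**Lemma 4 (Oracle weights).** *Let $x\in(0,1)^K$ have a unique best arm $a$ and a second-best arm $b$, and write $w=w^\star(x)$.*

*(a) Every coordinate of $w$ is at least $(x_a-x_b)^4/(4K^2)$.*

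*(b) For $j\ne a$, $C^\star(x)\le\min\{w_jd(x_j,x_a),\,w_ad(x_a,x_j)\}$. If $x_j<x_b$, then also $w_j\le C^\star(x)/d(x_j,x_b)$.*

*(c) Fix $p\in(0,1)$ and $\eta>0$. Let $\epsilon$ be small enough, and let $x_1,x_2\in[p-\epsilon,p+\epsilon]$. If $a\in\{1,2\}$, then $C^\star(x)\le(1+C\epsilon)\Psi(x)$. If $x_j\le p-\eta$ for all $j\ge3$, then also $C^\star(x)\ge(1-C\epsilon)\Psi(x)$ and $|w_1-\frac12|+|w_2-\frac12|\le C\sqrt\epsilon$.*

The first inequality in (b) appears in the proof of Lemma 12 of Ariu and Komiyama (2026).

*Proof.* (a) Uniform weights in (10) give $C^\star\ge(x_a-x_b)^2/K$. Let $m_j$ be the weighted average of $x_a$ and $x_j$. Both $x_a/m_j$ and $(1-x_a)/(1-m_j)$ are at most $1+w_j/w_a$. Hence

$$d(x_a,m_j)\le\log(1+w_j/w_a)\le\sqrt{w_j/w_a}.$$

The symmetric bound holds for $d(x_j,m_j)$. So $C^\star\le2\sqrt{w_aw_j}$ for every $j\ne a$, and every weight is at least $(C^\star)^2/4$.

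(b) For the first claim, take $m=x_a$ or $m=x_j$ in $G_j$. For the second, use the equality

$$C^\star=w_ad(x_a,m_j)+w_jd(x_j,m_j).$$

It gives $w_ad(x_a,m_j)\le C^\star\le w_ad(x_a,x_b)$, so $m_j\ge x_b$. Therefore $C^\star\ge w_jd(x_j,x_b)$.

(c) Let $\{a,a'\}=\{1,2\}$. On $[p-\epsilon,p+\epsilon]^2$ we have $d(y,m)=(1+O(\epsilon))(y-m)^2/(2p(1-p))$. So, uniformly over positive probability vectors $u$,

$$G_{a'}(x,u)=(1+O(\epsilon))\Big[u_1+u_2-\frac{(u_1-u_2)^2}{u_1+u_2}\Big]\Psi(x).$$

The bracket is at most 1, which proves the upper bound.

For the lower bound, take $u_j=\epsilon$ for $j\ge3$ and $u_1=u_2$. The bracket is $1-O(\epsilon)$. Since $\Psi(x)=O(\epsilon^2)$, (10) gives $G_j(x,u)\ge c\epsilon\ge\Psi(x)$ for $j\ge3$. Thus $C^\star\ge(1-C\epsilon)\Psi$. The bracket at $u=w$ is then at least $1-C\epsilon$, which gives the last claim. □

**Lemma 5 (Posterior bounds).** *Let $A=\max_i\max\{\alpha_i,\beta_i\}$. For $n\ge1$ and $x\in[0,1]$, let $\vartheta\sim\mathrm{Beta}(\alpha_i+nx/v,\ \beta_i+n(1-x)/v)$.*

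*(a) The density of $\vartheta$ at $y$ is at most $Cn^Ae^{-nd(x,y)/v}$. In particular, $\mathbb P(|\vartheta-x|\ge r)\le Cn^Ae^{-2nr^2/v}$.*

*(b) Uniformly for $q$ in a compact subset of $(0,1)$, $\mathbb P(\vartheta\ge q)\ge(c/n)\,e^{-nd_-(x,q)/v}$.*

*(c) The mean of $\vartheta$ is $x+O(1/n)$, and its variance is $vx(1-x)/n+O(n^{-2})$.*

*Proof.* The density is proportional to $f(y)=y^{\alpha_i-1}(1-y)^{\beta_i-1}e^{-nd(x,y)/v}\le1$.

For (a), assume by symmetry that $x\le1/2$. On $[x+\frac1{8n},x+\frac1{4n}]$ we have $d(x,y)\le(y-x)^2/(y(1-y))\le1/n$, so $f\ge cn^{1-A}$ there. Hence $\int f\ge cn^{-A}$.

For (b) with $x\le q$, integrate $f$ over $[q,q+\frac{1-q}{2n}]$, where $nd(x,y)\le nd(x,q)+C$, and use $\int_0^1 f\le1$. The case $x>q$ follows because the law is stochastically increasing in $x$.

Part (c) follows from the formulas for Beta moments. □

**Lemma 6 (The evidence walk).** *For an inferior arm $i$, let $y_n=nd(\hat\mu_{i,n},p)$ and $V_n=\kappa_in(\hat\mu_{i,n}-\mu_i)$. Almost surely,*

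$$y_n=k_in+V_n+O(\log n),\qquad\max_{m\le n}y_m\le y_n+O(\log n).$$

*Proof.* We have the exact identity $y_n=k_in+V_n+nd(\hat\mu_{i,n},\mu_i)$. The last term is $O(\log n)$ by Chernoff's bound and the Borel–Cantelli lemma.

The walk $\Lambda_n=k_in+V_n$ is the log-likelihood ratio of $\mu_i$ to $p$, so $\mathbb Ee^{\Lambda_m-\Lambda_n}=1$ for $m\le n$. Hence $\mathbb P(\max_{m\le n}\Lambda_m-\Lambda_n\ge3\log n)\le n^{-2}$. A second use of the Borel–Cantelli lemma finishes the proof. □

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

We drop the argument $s$ and take $s$ large. Put $\epsilon=s^{-1/3}$ and define

$$E=\{\theta_1,\theta_2\in[p-\epsilon,p+\epsilon]\},\qquad E_j=\{|\theta_j-\hat\mu_j|\le\eta\}\quad(j\ge3).$$

On $E_j$ we have $\theta_j\in[2\eta,p-2\eta]$. Conditions (R2) and (R3) give $N_j\ge c\ell$. So, by (R1) and Lemma 5(a),

$$\Pi(E^c)\le s^{-2},\qquad\Pi(E_j^c)\le s^{-c}.\tag{11}$$

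**Step 1: optimistic draws.** Under (R2), the derivative of $d(\hat\mu_j,\cdot)$ near $p$ lies in $[c,C]$. Lemma 5(a) therefore gives

$$\Pi(\theta_j\ge p-1/\ell)\le CY_j^Ae^{-(1-C/\ell)Y_j/v},\qquad\Pi(\theta_j\ge p+\ell^{-1/3})\le CY_j^Ae^{-(1+c\ell^{-1/3})Y_j/v}.$$

Both bounds decrease in $Y_j$ on the range allowed by (R3). Consequently,

$$\Pi(\theta_j\ge p-1/\ell)\le\frac{e^{C\ell^{1/3}}}s,\qquad\Pi(\theta_j\ge p+\ell^{-1/3})\le\frac1{s\ell^2},\tag{12}$$

and

$$\Pi(\theta_i\ge p-1/\ell)\le\frac1{s\ell^2}\qquad\text{if $i$ is clear}.\tag{13}$$

**Step 2: typical draws.** On $[2\eta,p-2\eta]$, the function $1/d(\cdot,p)$ has two bounded derivatives and differs from $1/d(\cdot,p\pm\epsilon)$ by $O(\epsilon)$. Expanding to second order at $\hat\mu_i$, and using Lemma 5(c) and (11), we get

$$\int_{E_i}\frac{d\Pi}{d(\theta_i,p\pm\epsilon)}=\frac{1+O(1/\ell)}{d_i}.\tag{14}$$

**Step 3: parts (a) and (b).** On $E\cap\bigcap_jE_j$, Lemma 4(b) and (c) give

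$$w_1^\star,\,w_2^\star=\tfrac12+O(\sqrt\epsilon),\qquad w_i^\star\ge\frac{(1-C\epsilon)\Psi(\theta)}{d(\theta_i,p+\epsilon)}.$$

Integrate these bounds, using independence of the coordinates, boundedness of $\Psi$, (11) and (14).

**Step 4: part (c).** Discard the following events:

- $E^c$ and $\{\theta_i\ge p-1/\ell\}$;
- $\{\theta_j\ge p+\ell^{-1/3}\}$ for each $j\ge3$;
- $E_i^c\cap\{\theta_j\ge p-1/\ell\}$ for each inferior $j\ne i$.

By (11)–(13) and independence, their total mass is at most $C/(s\ell^2)$. Outside them, $\theta_i<p-1/\ell$ and the second-largest coordinate is at least $p-\epsilon$. Lemma 4(b) then gives

$$w_i^\star\le\frac{C^\star(\theta)}{d(\theta_i,p-\epsilon)}.$$

Suppose the leader of $\theta$ is arm 1 or 2. Then $C^\star\le(1+C\epsilon)\Psi$. We use (14) on $E_i$, and the bound $1/d(\theta_i,p-\epsilon)\le C\ell^2$ on what remains of $E_i^c$. By independence, these draws contribute at most

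$$(1+C\epsilon)\,\xi\Big(\frac{1+C/\ell}{d_i}+C\ell^2s^{-c}\Big)\le\frac{(1+C'/\ell)\,\xi}{d_i}$$

to $\pi_i$.

Suppose instead that the leader is an inferior arm $j\ne i$. Then $p-\epsilon\le\theta_j<p+\ell^{-1/3}$. Because of the events we discarded, $E_i$ holds, so $d(\theta_i,p-\epsilon)\ge c$. By Lemma 4(b),

$$w_i^\star\le C\,C^\star(\theta)\le Cw_j^\star\,d(\theta_j,\theta_1)\le C\ell^{-2/3}w_j^\star.$$

These draws contribute at most $C\ell^{-2/3}\bar\pi$. Adding the three contributions proves (c). □

### B.2 Proof of Lemma 2

**Step 1: every arm is pulled infinitely often.** Fix $p<q<q'<1$. Almost surely, each arm's posterior is either eventually constant or concentrates at its mean. If arm $i$ is pulled finitely often, then $\Pi_s(\theta_i\ge q',\ \theta_j\le q\text{ for all }j\ne i)$ stays bounded away from zero. By Lemma 4(a), so does $\pi_i(s)$. This contradicts Lévy's lemma.

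**Step 2: (R1) and (R2).** By Step 1, $\Pi_s$ concentrates at $\mu$. Lemma 4(c) gives $\pi_j(s)\to1/2$, and so $N_j(s)/s\to1/2$, for $j=1,2$. The law of the iterated logarithm now gives (R1) and (R2) for large $s$.

**Step 3: (R3).** Suppose $s$ is large and $Y_i(s)\le v\ell$, so that $N_i(s)\le C\ell$. With posterior probability at least $1/2$, every coordinate other than $i$ is at most $p+s^{-1/3}$. Independently, by Lemma 5(b), $\theta_i\ge p+1/\ell$ with probability at least $c\ell^{-1}e^{-Y_i(s)/v}$. When both events occur, the top gap is at least $1/(2\ell)$. Lemma 4(a) therefore gives

$$\pi_i(s)\ge c\,\ell^{-5}e^{-Y_i(s)/v}.$$

Now suppose that (R3) fails for arm $i$ at arbitrarily large times $t$. At such a time $N_i(t)=O(\log t)$, and Lemma 6 gives $Y_i(s)\le v\ell-\frac12\ell^{1/3}$ for all $s\in[t/2,t]$. Hence

$$\sum_{s<t}\pi_i(s)\ge c(\log t)^{-5}\exp\big(c(\log t)^{1/3}\big).$$

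This contradicts Lévy's lemma, by which the sum is equivalent to $N_i(t)=O(\log t)$.

**Step 4: the leaders' counts.** All large times are now regular. Lemma 1(a), Azuma's inequality and the Borel–Cantelli lemma give $N_j(s)=s/2+O(s^{1-c})$ for $j=1,2$. □

## C Proof of Theorem 3

Put $\omega=L^{1/10}$, $t_0=\lfloor\Delta^{-2}/\omega\rfloor$ and $t_1=\lfloor\omega\Delta^{-2}\rfloor$. On $[t_0,t_1]$ we have $\log s=L+O(\log L)$.

For any algorithm, the laws of the first $t_0$ rounds under $\mathbb P_\mu$ and $\mathbb P_\Delta$ have divergence at most $t_0d(p,p+\Delta)=O(1/\omega)$. Their total variation distance therefore tends to zero.

**Part (a).** The event in question implies that $\tau\le t_0$ or $k_iN_i(t_0)\le(1-\varepsilon)L$. By Theorem 2, this union has $\mathbb P_\mu$-probability at most $2\delta+o(1)$. It depends only on the first $t_0$ rounds, so the same bound holds under $\mathbb P_\Delta$.

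**Part (b).** The same comparison gives $\mathbb P_\Delta(\tau_\delta\le t_0)\le2\delta+o(1)$. It also shows that $(k_iN_i(t_0)-L)/\sqrt L$ has the skew-normal limit under $\mathbb P_\Delta$. This limit has a continuous distribution function, so it suffices to prove

$$N_i(t_1)-N_i(t_0)=o_{\mathbb P}(\sqrt L)\qquad\text{and}\qquad\mathbb P_\Delta(\tau_\delta\le t_1)\to1.\tag{15}$$

All assertions below hold with $\mathbb P_\Delta$-probability tending to one. We use the maximal Hoeffding inequality: the probability that an arm's empirical mean is off by more than $r$ at some sample size $n\ge n_0$ is at most $2e^{-2n_0r^2}$.

By Theorem 1, (7) and the total variation bound,

$$N_1(t_0),\,N_2(t_0)\ge t_0/3,\qquad N_j(t_0)\ge cL\ \text{ and }\ Y_j(t_0)\ge L+L^{2/5}\quad(j\ge3).$$

The maximal inequality shows that (R2) holds for all $s\ge t_0$, and that $|\hat\mu_j(s)-p|\le2\omega\Delta$ for $j=1,2$.

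For $j\ge3$, the reward law does not depend on $\Delta$, so Lemma 6 applies. It gives $Y_j(s)\ge L+\frac12L^{2/5}$ for $s\ge t_0$ as long as $N_j(s)\le L^2$. Beyond that point, $Y_j(s)\ge cL^2$.

Thus every $s\in[t_0,t_1]$ is regular, all inferior arms are clear, and $\xi(s)\le C\omega^2\Delta^2$ by Lemma 5(c). Summing Lemma 1(c) over $i$ gives $\bar\pi(s)\le C\omega^2\Delta^2$ throughout this interval. The expected number of inferior pulls made before $t_1$, at times when this inequality holds, is at most $C\omega^3=o(\sqrt L)$. Markov's inequality proves the first half of (15).

Lemma 1(a) and Azuma's inequality give $N_1(t_1),N_2(t_1)\ge t_1/3$. The maximal inequality with $r=\Delta/4$ then gives $\hat\mu_1(t_1)-\hat\mu_2(t_1)\ge\Delta/2$. So $J_{t_1}=1$, and (10) yields

$$\Gamma(t_1)\ge c\min\{\omega,L\}=c\,\omega.$$

Since $\beta(t_1,\delta)=O(\log L)=o(\omega)$, the algorithm has stopped by time $t_1$. □

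## D Proof of Theorem 4(a)

By (9), it suffices to show that $\mathbb P_\mu(t_\alpha>t)=O(t^{-\gamma})$ for each $\gamma\in(0,vR(\mu))$. Constants in this proof may also depend on $\alpha$ and $\gamma$.

Let arm 1 be best and let $p=\mu_{(2)}$. Choose $\eta>0$ and $\phi\in(0,1)$ such that, with $q=p+2\eta$,

$$q+\eta<\mu_1\qquad\text{and}\qquad\phi vR_q>\gamma,\quad\text{where }R_q=\frac{\log(1-\mu_1)}{\log(1-q)}>1.$$

Let $m=\lceil t^{c_0}\rceil$, where $c_0>0$ satisfies $c_0<\phi vR_q-\gamma$ and $(4A+2)c_0<1-\phi$. Fix a small $\epsilon>0$, and then a small $r\in(0,\eta/2)$.

**Step 1: a good event for the rewards.** Let $\mathcal G$ be the event that

$$n\,d_-(\hat\mu_{1,n},q)\le\phi v\log t\quad\text{for all }n<m,\qquad|\hat\mu_{j,n}-\mu_j|\le r\quad\text{for all }j\text{ and }n\ge m.$$

The function $x\mapsto d(x,\mu_1)-R_qd(x,q)$ is concave, vanishes at 0, and is positive at $q$. It is therefore nonnegative on $[0,q]$. Chernoff's bound and the maximal Hoeffding inequality give

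$$\mathbb P_\mu(\mathcal G^c)\le m\,t^{-\phi vR_q}+2Ke^{-2mr^2}=O(t^{-\gamma}).$$

**Step 2: a lower bound on every selection probability.** Work on $\mathcal G$, with $t$ large, at any time $s\ge K$. Then

$$\Pi_s(\theta_1\ge q)\ge c\,t^{-\phi}/m.$$

This follows from Lemma 5(b) if $N_1(s)<m$, and from Lemma 5(a) otherwise.

Given $\theta_1\ge q$, reveal the other coordinates one at a time. If $N_j(s)\ge m$, then $\theta_j\le p+\eta$ with probability at least $1/2$. If $N_j(s)<m$, the density of $\theta_j$ is at most $Cm^A$. In that case, with probability at least $1/2$, it lies at distance at least $cm^{-A}$ from all coordinates revealed so far.

When all these events occur, the top gap of $\theta$ is at least $cm^{-A}$. By Lemma 4(a),

$$\pi_i(s)\ge c\,m^{-4A-1}t^{-\phi}\qquad\text{for all }i\text{ and all }s\ge K.$$

**Step 3: every arm soon has $m$ pulls.** Let $T=\lceil\epsilon t\rceil$. By the choice of $c_0$, on $\mathcal G$ we have $\sum_{s<T}\pi_i(s)\ge4m$ for large $t$. The process

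$$\exp\Big((1-e^{-1})\sum_{s<n}\pi_i(s)-N_i(n)\Big),\qquad n\ge K,$$

is a supermartingale with initial value below 1. Hence $\mathbb P_\mu(\mathcal G,\ N_i(T)<m)\le e^{-m}$.

**Step 4: stabilization.** Suppose that $\mathcal G$ holds and that every arm has at least $m$ pulls at time $T$. If $r$ is small enough and $t$ is large, Lemma 5(a) and continuity of $w^\star$ give $\|\pi(s)-w^\star(\mu)\|_\infty\le\epsilon$ for all $s\ge T$. By Azuma's inequality, $|N_i(n)-\sum_{s<n}\pi_i(s)|\le\epsilon t$ for all $i$ and $K\le n\le2t$, except with exponentially small probability. So, with probability $1-O(t^{-\gamma})$,

$$\|N(s)/s-w^\star(\mu)\|_\infty\le4\epsilon\quad\text{and}\quad\|\hat\mu(s)-\mu\|_\infty\le r\qquad\text{for all }s\in[t,2t].$$

The map $(x,w)\mapsto\min_{j\ne1}G_j(x,w)$ is continuous at $(\mu,w^\star(\mu))$. For $\epsilon$ and $r$ small enough in terms of $\alpha$, these two bounds therefore imply $J_s=1$ and $\Gamma(s)\ge(1-\alpha)s/T^\star(\mu)$.

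A union bound over the intervals $[2^jt,2^{j+1}t]$, $j\ge0$, gives $\mathbb P_\mu(t_\alpha>t)=O(t^{-\gamma})$. □
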